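# An elementary proof of the eigenvalue bound for maximum cuts in weakly bipartite graphs

Claude

*Autonomous unpublished manuscript*

Delorme and Poljak proved that their eigenvalue bound $\varphi(G)$ is at most $(25+5\sqrt5)/32=1.1306\ldots$ times the maximum cut $\mathrm{mc}(G)$ whenever $G$ is weakly bipartite and has nonnegative weights. We give a short self-contained proof with the same sharp constant. It invokes no duality or separation theorem, uses nothing about $\varphi$ but its definition, and computes no spectrum. Its two steps are a Taylor expansion at a maximum and the triangle inequality for angles.

The first step also yields, for arbitrary real weights, their characterization of the optimum correcting vector and their theorem on amalgams.

*Key words:* Max-cut, Laplacian, weakly bipartite graphs, unit vectors.

## 1. Introduction

Let $G=(V,E)$ be a simple graph with $V=\{1,\dots,n\}$ and real edge weights $w_{ij}$, and put $w_{ij}=0$ for $ij\notin E$. Write $\mathrm{mc}(G)$ for the largest total weight of the edges joining a set of vertices to its complement. The Laplacian of $G$ is the symmetric matrix $L$ with
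$$x^{\mathrm T}Lx=\sum_{ij\in E}w_{ij}(x_i-x_j)^2 .$$
Call $u\in\mathbb R^n$ a *correcting vector* if $\sum u_i=0$, and put $U=\mathrm{diag}(u)$. Delorme and Poljak [4] studied the following upper bound on $\mathrm{mc}(G)$:
$$\varphi(G)=\inf_{\sum u_i=0}\ \tfrac14\, n\,\lambda_{\max}(L+U). \tag{1}$$
Their main theorem says that a weakly bipartite graph with nonnegative weights satisfies
$$\varphi(G)\leqslant\alpha\,\mathrm{mc}(G),\qquad \alpha=\frac{25+5\sqrt5}{32}. \tag{2}$$

We prove (2) by exhibiting one correcting vector. Section 2 obtains it from an extremal family of unit vectors, and Section 3 bounds the contribution of an odd cycle to any such family. In Section 4 we recall the definition of weakly bipartite graphs, and (2) follows at once. Section 5, which is not needed for (2), recovers the dual characterization and the amalgam theorem of [4]. We do not treat the algorithmic part of that paper.

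We know two earlier routes to (2). The original proof uses linear programming duality to cover $G$ by weighted edges and odd cycles. It then needs the monotonicity of $\varphi$, its subadditivity under amalgams, and the eigenvalues of cycles. The second route can be assembled from later work. Semidefinite programming duality identifies $\varphi(G)$ with a maximum over unit vectors (Poljak and Rendl [10]; see also Goemans and Williamson [5]). That maximum is then compared with a polytope, one inequality at a time. Laurent and Varvitsiotis [8] make such a comparison for the Grothendieck constant of graphs with no $K_5$ minor.

Our proof follows the outline of the second route, and its ideas have precedents. The perturbation in Lemma 1 is a special case of the rank-deficiency argument of Burer and Monteiro [3] and of Journée, Bach, Absil and Sepulchre [7, Theorem 6]. In our form it needs neither Lagrange multipliers nor general optimality conditions. The angle estimate in Lemma 2 appears in the work of Barrett, Johnson and Tarazaga [2] (see [8, Lemma 3.1]), and we reach it by the familiar device of symmetrizing over rotations of the cycle.

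The gain lies in what can be left out. One expansion replaces the duality theorem of either route, together with the monotonicity and amalgam results of the first. One quadratic factorization disposes of all odd cycles except the pentagon, with no numerical comparison of cosines.

## 2. Construction of a correcting vector

A *configuration* is a family $v=(v_1,\dots,v_n)$ of unit vectors in some space $\mathbb R^m$. We attach to it the numbers
$$y_{ij}=\tfrac14|v_i-v_j|^2=\tfrac12(1-v_i\cdot v_j)\in[0,1],\qquad F(v)=\sum_{ij\in E}w_{ij}y_{ij}.$$

**Lemma 1.** *Every weighted graph $G$ has a configuration $v$ with $\varphi(G)\leqslant F(v)$.*

**Proof.** By compactness, we may choose $v$ to maximize $F$ among the configurations in $\mathbb R^{n+1}$. Put
$$d_i=\sum_j w_{ij}y_{ij},\qquad u_i=\frac{4F(v)}{n}-2d_i. \tag{3}$$
Since $\sum d_i=2F(v)$, the vector $u$ is a correcting vector.

Take a unit vector $z\in\mathbb R^{n+1}$ orthogonal to $v_1,\dots,v_n$. Given $x\in\mathbb R^n$, tilt each $v_i$ towards $z$:
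$$v_i(t)=\cos(tx_i)\,v_i+\sin(tx_i)\,z .$$
These are again unit vectors, and
$$v_i(t)\cdot v_j(t)=v_i\cdot v_j+t^2\Bigl(x_ix_j-\tfrac12(x_i^2+x_j^2)\,v_i\cdot v_j\Bigr)+\mathrm O(t^4).$$
Substituting $v_i\cdot v_j=1-2y_{ij}$ and summing over the edges gives
$$F(v(t))=F(v)+\frac{t^2}{4}\sum_{ij\in E}w_{ij}\Bigl((x_i-x_j)^2-2y_{ij}(x_i^2+x_j^2)\Bigr)+\mathrm O(t^4).$$
By maximality, the coefficient of $t^2$ is not positive. Thus $x^{\mathrm T}Lx\leqslant2\sum d_ix_i^2$, that is,
$$x^{\mathrm T}(L+U)x\leqslant\frac{4F(v)}{n}\,x^{\mathrm T}x .$$
As $x$ is arbitrary, $\tfrac14n\lambda_{\max}(L+U)\leqslant F(v)$. $\square$

If every $y_{ij}$ is replaced by $1$, then (3) becomes the vector used in [4, Theorem 1] to bound $\varphi(G)$ by the total weight when the weights are nonnegative.

## 3. Unit vectors on an odd cycle

**Lemma 2.** *For every configuration and every cycle $C$ of odd length $k\geqslant3$,*
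$$\sum_{e\in C}y_e\leqslant\alpha(k-1).$$

**Proof.** Denote the sum by $s$. Number the vertices along $C$ as $1,\dots,k$, with indices taken modulo $k$. Concatenate their vectors to form the unit vectors
$$p_j=\frac{(-1)^j}{\sqrt k}\,(v_{j+1},v_{j+2},\dots,v_{j+k})\in\mathbb R^{mk},\qquad j=0,1,\dots,k.$$
We have $|p_j+p_{j+1}|^2=4s/k$ for $0\leqslant j<k$. Hence all consecutive pairs make the same angle $\theta\in[0,\pi]$, and $s=k\cos^2(\theta/2)$. Since $k$ is odd, $p_k=-p_0$, so the triangle inequality for angles gives $k\theta\geqslant\pi$. Therefore
$$s\leqslant k\cos^2\frac{\pi}{2k}.$$

For $k=5$ the right-hand side is $5(5+\sqrt5)/8=4\alpha$, as required.

Otherwise $k=3$ or $k\geqslant7$. Concavity of the sine on $[0,\pi/6]$ gives $\sin(\pi/2k)\geqslant3/(2k)$, whence
$$s\leqslant k-\frac{9}{4k}=\frac98(k-1)-\frac{(k-3)(k-6)}{8k}\leqslant\frac98(k-1).$$
Finally, $9/8<\alpha$ because $11<5\sqrt5$. $\square$

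## 4. Weakly bipartite graphs

Let $P(G)$ be the set of vectors $\xi\in\mathbb R^E$ such that
$$0\leqslant\xi_e\leqslant1\quad(e\in E),\qquad\sum_{e\in C}\xi_e\leqslant|C|-1\quad(C\text{ an odd cycle of }G).$$
Following Grötschel and Pulleyblank [6], we call $G$ *weakly bipartite* if $P(G)$ is the convex hull of the incidence vectors of the edge sets of its bipartite subgraphs.

**Theorem 1** (Delorme and Poljak [4, Theorem 5]). *If $G$ is weakly bipartite and its weights are nonnegative, then*
$$\varphi(G)\leqslant\frac{25+5\sqrt5}{32}\,\mathrm{mc}(G).$$

**Proof.** Take the configuration $v$ of Lemma 1. By Lemma 2, and since $\alpha>1$, the vector $\xi=(y_e/\alpha)_{e\in E}$ lies in $P(G)$. It is therefore a convex combination of incidence vectors of bipartite subgraphs. Each of these subgraphs is contained in a cut, so it has weight at most $\mathrm{mc}(G)$, the weights being nonnegative. Hence
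$$\varphi(G)\leqslant F(v)=\alpha\sum_{e\in E}w_e\xi_e\leqslant\alpha\,\mathrm{mc}(G).\qquad\square$$

Barahona proved that all planar graphs are weakly bipartite ([1]; see also [6]). The planar case thus follows as it does in [4].

**Corollary 1.** *Inequality (2) holds for planar graphs with nonnegative weights.* $\square$

## 5. Optimality certificates and amalgams

In this section the weights are arbitrary real numbers. Part (i) of the next theorem is the equality of [10], and part (ii) is the dual characterization [4, Theorem 3 and Corollary 2]. Once Lemma 1 is available, both follow from the usual complementary slackness calculation.

**Theorem 2.** (i) *The infimum in (1) is attained, and $\varphi(G)$ is the maximum of $F$ over all configurations.*

(ii) *A correcting vector $u$ attains the infimum if and only if the eigenspace of $\lambda_{\max}(L+U)$ contains vectors $x^1,\dots,x^m$ with $\sum_r(x^r_i)^2=1$ for every vertex $i$.*

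**Proof.** Families $x^1,\dots,x^m\in\mathbb R^n$ with $\sum_r(x_i^r)^2=1$ for all $i$ correspond to configurations, through $v_i=(x_i^1,\dots,x_i^m)$. Take such a family and a correcting vector $u$, and put $\lambda=\lambda_{\max}(L+U)$. Then
$$n\lambda-4F(v)=\sum_r(x^r)^{\mathrm T}(\lambda I-L-U)\,x^r\geqslant0. \tag{4}$$
Equality holds exactly when every $x^r$ lies in the eigenspace of $\lambda$.

The pair $u,v$ constructed in Lemma 1 satisfies $n\lambda\leqslant4F(v)$, and together with (4) this proves (i). By (i), a correcting vector is optimal exactly when some configuration gives equality in (4). This is (ii). $\square$

Let $G'$ and $G''$ be weighted graphs whose vertex sets $V'$ and $V''$ may overlap. Their *amalgam* has vertex set $V'\cup V''$. Its weight function is the sum of the two weight functions, each extended by zero.

**Corollary 2** ([4, Theorem 4]). *The amalgam $G$ satisfies $\varphi(G)\leqslant\varphi(G')+\varphi(G'')$, with equality if $|V'\cap V''|\leqslant1$.*

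**Proof.** Every configuration on $V'\cup V''$ satisfies
$$F_G(v)=F_{G'}(v|_{V'})+F_{G''}(v|_{V''}),$$
so Theorem 2(i) gives the inequality. If $|V'\cap V''|\leqslant1$, place maximizing configurations for $G'$ and $G''$ in a common space. After an orthogonal transformation of one of them, they agree at the common vertex, if there is one. Their union $v$ has $F_G(v)=\varphi(G')+\varphi(G'')$. $\square$

## 6. Final remarks

The constant in Theorem 1 cannot be lowered, as was observed in [4]. The pentagon $C_5$ with unit weights is weakly bipartite and has maximum cut $4$. The plane unit vectors with arguments $4\pi j/5$, $j=1,\dots,5$, give $F(v)=5\cos^2(\pi/10)=4\alpha$. Hence $\varphi(C_5)\geqslant\alpha\,\mathrm{mc}(C_5)$ by (4).

The proof of Lemma 2 also singles out the pentagon, since $5$ is the only odd integer at which $(k-3)(k-6)$ is negative. For a weakly bipartite graph with nonnegative weights and no cycle of length five, the same proof gives $\varphi(G)\leqslant\frac98\,\mathrm{mc}(G)$.

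The hypothesis that $G$ is weakly bipartite entered only after we had shown that $\xi\in P(G)$. Every graph with nonnegative weights therefore satisfies
$$\varphi(G)\leqslant\alpha\max_{\xi\in P(G)}\sum_{e\in E}w_e\xi_e .$$
This comparison of the eigenvalue bound with the linear programming bound is credited to Poljak [9] in [4, Section 8].
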